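# Sharp Accuracy and Decision Time of Sequential Decision Aggregation at General Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ independent, identical agents who choose between two hypotheses at random discrete times. A fusion center stops as soon as one hypothesis leads and has at least $q$ votes. Dandach, Carli and Bullo analyzed large groups under the two extreme rules, fastest and majority. They conjectured that accuracy increases with $q$ in between.

We extend their scalability analysis to all intermediate thresholds. First, we determine the error probability up to a polynomial factor for every threshold. Outside two boundary regimes, we determine it with relative error $O(N^{-1/2})$. Second, we give the expected decision time with error $O(N^{-1/2})$, uniformly in $q$. Third, we disprove the conjecture in general and prove it for a class that includes the symmetric Gaussian sequential probability ratio test. For that test, an intermediate threshold can exceed both extreme rules in error exponent by an arbitrarily large factor, at the same time budget.

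## I. Introduction

### A. Problem setup

A group that acts on its first few votes is fast, but it hears only its quickest members. A group that waits for a majority is slower and hears nearly everyone. The *$q$ out of $N$* rule interpolates between these behaviors. Its analysis is complicated by two facts: the accuracy of a vote depends on when it is cast, and many votes may arrive together. We ask how accuracy and decision time depend on $q$.

### B. Literature review

The model is due to Dandach, Carli and Bullo [1], who give a recursion for the decision probabilities. For the fastest rule they show that the error tends to $0$, $1/2$ or $1$, without identifying its rate. For the majority rule the error is a binomial tail. They also find the limiting decision time of both rules. They study the accuracy of intermediate thresholds numerically, and state the monotonicity conjecture in [1, Sec. IV-C].

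Later work mostly concerns continuous time, where votes are never simultaneous. Kimura and Moehlis [2] derive finite-group formulas for race and majority schemes. The accuracy of the fastest among many diffusions is analyzed in [3], [4]. Syed et al. [5] take the plurality of the first $k$ replies in a model with exponential reply times, and prove that it fails below a critical ratio $k/N$. Bhatt, Gehrlein and Valkanova [6] optimize the stopping rule when arrival times are independent of the votes. We know of no earlier determination of the error exponent at general $q$, and of no resolution of the conjecture.

Our tools are classical. We use the method of types [7], and exponential tilting with a local limit theorem as in [8]–[10]. The total positivity argument of Appendix B is Karlin's [11].

### C. Contributions

First, Theorem III.2 gives the error exponent for every threshold and every decision maker. It also gives an asymptotic formula that includes the constant factor and the effect of ties. The formula is uniform across the thresholds at which the most likely way of erring changes. Even for the fastest rule, it replaces the limit in [1] by an explicit equivalent (Corollary III.3).

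Second, Theorem III.5 approximates the expected decision time uniformly in $q$, including the windows in which its limit jumps.

Third, we settle the conjecture. It is false in general (Section IV-A). It holds for every $N$ if the accuracy of the votes cast by time $t$ is at least $1/2$ and nondecreasing in $t$ (Theorem IV.3). This covers the Gaussian model in which it was tested in [1].

Finally, Proposition V.2 shows that both rules studied in [1] can be far from the best choice of threshold.

### D. Organization

Section II fixes the model. Section III treats large groups, and Section IV compares thresholds. Section V specializes to Gaussian tests, and Section VI concludes. Two lemmas are proved in the appendices.

## II. The aggregation model

### A. Individual decision makers

Let $H_1$ be the true hypothesis. Each sequential decision maker (SDM) casts one vote at a time $\tau\in\{1,2,\dots\}$. Let $a_t$ and $b_t$ be the probabilities of a correct and of a wrong vote at time $t$, and let $p$ denote this joint law of time and vote. Set
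$$A_t=\sum_{s\le t}a_s,\qquad B_t=\sum_{s\le t}b_s,\qquad C_t=1-A_t-B_t .$$
We assume $A_\infty+B_\infty=1$ and $0<B_\infty<1$. Let $\bar t$ be the first time with $a_t+b_t>0$, and let $\beta$ be the first nonzero $b_t$.

### B. The $q$ out of $N$ rule

Let $X_t$ and $Y_t$ count the correct and wrong votes cast by time $t$ by $N$ independent SDMs. Define
$$\sigma=\min\{t:\max(X_t,Y_t)\ge q\},\qquad T=\min\{t\ge\sigma:X_t\ne Y_t\}.$$
At time $T$ the group adopts the leading hypothesis. Its error probability is $p_{\rm w}(N,q)$.

Throughout, $N$ is odd and $1\le q\le(N+1)/2$, so the group decides almost surely. (For larger $q$, the error is a binomial tail.) We write
$$\rho=\frac{2q-1}{2N}\in(0,\tfrac12].$$
The *fastest* rule is $q=1$, and the *majority* rule is $\rho=1/2$. Implied constants, and constants called $c$, are positive and may depend on $p$ but not on $N$ or $q$.

Ties are described by one number. If $C_t>0$, let $t^+$ be the first time after $t$ with $a_{t^+}+b_{t^+}>0$. Put $\omega_t=0$, $\frac12$ or $1$ according as $a_{t^+}$ is greater than, equal to or less than $b_{t^+}$.

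Suppose that $\sigma=t$ and $X_t=Y_t$, with $n$ SDMs undecided. The conditional probability of error is then
$$\omega_t+O(n^{-1/2}).\tag{1}$$
Indeed, the net vote at time $t^+$ is a sum of $n$ i.i.d. variables in $\{-1,0,1\}$. If their mean is nonzero, apply Hoeffding's inequality. Otherwise the sum is symmetric, and it vanishes with probability $O(n^{-1/2})$.

## III. Scalability analysis for general thresholds

### A. Accuracy

Fix $t$ with $b_t>0$ and sort the SDMs into five classes.

| class $j$ | outcome | probability $\pi_j$ | vector $v_j$ |
|---|---|---|---|
| 0 | wrong at $t$ | $b_t$ | $(0,0,1,1)$ |
| 1 | correct before $t$ | $A_{t-1}$ | $(-1,0,0,-1)$ |
| 2 | wrong before $t$ | $B_{t-1}$ | $(0,-1,1,1)$ |
| 3 | undecided at $t$ | $C_t$ | $(0,0,0,0)$ |
| 4 | correct at $t$ | $a_t$ | $(0,0,0,-1)$ |

An SDM of class $j$ receives the vector $\xi=v_j+\rho(1,1,-1,0)$. The sum over the group is
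$$S=(N\rho-X_{t-1},\ N\rho-Y_{t-1},\ Y_t-N\rho,\ Y_t-X_t).$$
A wrong decision with $\sigma=t$ requires the event
$$E_t=\{\sigma=t,\ Y_t\ge X_t\}=\{S\ge0\}.$$

Let $K=\{j\in\{1,2,3,4\}:\pi_j>0\}$. From now on we retain only the coordinates in $K$. Define
$$M_t(\lambda)=\mathbb E\,e^{\lambda\cdot\xi},\qquad I_t(\rho)=-\log\min_{\lambda\in[0,\infty)^K}M_t(\lambda),\qquad I(\rho)=\inf_{t:\,b_t>0}I_t(\rho).$$
Below, $\lambda$ is the minimizer. The *tilted law* has density $e^{\lambda\cdot\xi}/M_t(\lambda)$ with respect to $p$. Under it, $\xi$ has mean $m$ and covariance $\Sigma$.

For a law $\nu\ll p$, let $x_s$ and $y_s$ be its masses of correct and wrong votes up to time $s$. Let $\mathcal P_t$ be the set of such laws with
$$x_{t-1}\le\rho,\qquad y_{t-1}\le\rho,\qquad y_t\ge\rho,\qquad y_t\ge x_t.\tag{2}$$
We write $D$ for relative entropy.

**Lemma III.1 (Geometry of an error).**

1. The inequalities in (2) with indices in $K$ imply the others. In particular, $E_t=\{S\ge0\}$ still holds almost surely.
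2. The vectors $v_j-v_0$, $j\in K$, form a basis of $\mathbb Z^K$, unless $a_t>0=C_t$. In that case they form a basis of the sublattice with even fourth coordinate.
3. The minimizer exists and is unique. With deleted coordinates read as zero, it satisfies
$$m\ge0,\qquad \lambda_jm_j=0,\qquad \rho\lambda_1+\rho\lambda_2+(1-\rho)\lambda_3+\lambda_4\le\log(1/b_t).\tag{3}$$
4. $I_t(\rho)=\min_{\nu\in\mathcal P_t}D(\nu\|p)$.

*Proof.* (1) If $\pi_1=0$ or $\pi_2=0$, the corresponding inequality is trivial. If $C_t=0$, then $x_t+y_t=1$. In that case $y_t\ge1/2\ge\rho$ follows from the fourth inequality when $a_t>0$, and from the first when $a_t=0$. If $a_t=0$, the fourth inequality follows from the first and third. Apply this to the empirical law to get the claim about $E_t$.

(2) Before deletion, the four differences are
$$(-1,0,-1,-2),\quad(0,-1,0,0),\quad(0,0,-1,-1),\quad(0,0,-1,-2).$$
The principal minor indexed by $K$ is $\pm1$, unless $4\in K$ and $3\notin K$. In that case it is $\pm2$ and all fourth coordinates are even.

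(3) By (2), $\log M_t$ is strictly convex. Class $0$ gives $M_t(\lambda)\ge b_te^{\rho\lambda_1+\rho\lambda_2+(1-\rho)\lambda_3+\lambda_4}$, while $M_t(0)=1$. This proves existence, uniqueness and the bound. Since $m=\nabla\log M_t(\lambda)$, the other two claims are the optimality conditions.

(4) For $\nu\in\mathcal P_t$, Jensen's inequality gives $D(\nu\|p)\ge\lambda\cdot\mathbb E_\nu\xi-\log M_t(\lambda)\ge I_t(\rho)$. By (1) and (3), the tilted law lies in $\mathcal P_t$ and attains equality. ∎

To describe the prefactor, let $G$ be Gaussian with mean $Nm$ and covariance $N\Sigma$. Set
$$Q_t=\mathbb E\big[e^{-\lambda\cdot G}\,\mathbf 1\{G\ge0\}\big],\qquad \kappa_t=\prod_{j\in K}k_j,$$
where
$$k_j=\frac{\lambda_j}{2\sinh(\lambda_j/2)}\quad(j\le3),\qquad 
k_4=\begin{cases}\lambda_4\Big(\omega_t+\dfrac1{e^{\lambda_4}-1}\Big),&C_t>0,\\[2mm] \lambda_4/\sinh\lambda_4,&C_t=0.\end{cases}$$
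Each $k_j$ is read as $1$ when $\lambda_j=0$.

**Theorem III.2 (Accuracy at a general threshold).**

1. There is an absolute constant $c_0$ such that, for all $p$, $N$ and $q$,
$$\big|\log p_{\rm w}(N,q)+NI(\rho)\big|\le c_0\log(N+1)+3\log(1/\beta).$$
2. For each $\varepsilon\in(0,1/4)$ there is an integer $L$ such that, uniformly for $\varepsilon\le\rho\le\frac12-\varepsilon$,
$$p_{\rm w}(N,q)=\big(1+O(N^{-1/2})\big)\sum_{t\le L,\ b_t>0}\kappa_t\,Q_t\,e^{-NI_t(\rho)}.\tag{4}$$
The restriction $\rho\ge\varepsilon$ can be dropped if $b_{\bar t}>0$. The restriction $\rho\le\frac12-\varepsilon$ can be dropped if $\tau$ is bounded.

*Proof.* For (1), merge classes $0$ and $2$, leaving four classes. There are at most $(N+1)^4$ empirical distributions on these classes. One with divergence $D$ has probability between $(N+1)^{-4}e^{-ND}$ and $e^{-ND}$ [7, Ch. 11].

*Upper bound.* Let $F_t=\{X_{t-1}<q\le Y_t,\ X_t\le Y_t\}$, which contains $E_t$. Take an empirical distribution in $F_t$ of positive probability. Spread its mass within each class in proportion to $p$. This gives a law $\nu\ll p$ with the same divergence, and with $x_{t-1}\le\rho\le y_t$ and $x_t\le y_t$.

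Let $s\le t$ be the first time with $y_s\ge\rho$. Then $b_s>0$. Moreover $\nu\in\mathcal P_s$: this is immediate if $s=t$, and otherwise $x_s\le x_{t-1}\le\rho\le y_s$. By Lemma III.1,
$$\mathbb P(F_t)\le(N+1)^4e^{-NI(\rho)}.$$

On $E_t$, some wrong vote is cast exactly at time $t$. Given the four classes, this has probability at most $Nb_t/B_t\le Nb_t/\beta$. Summing over $t$ gives
$$p_{\rm w}(N,q)\le N(N+1)^4\beta^{-1}e^{-NI(\rho)}.$$

*Lower bound.* Fix $t$ with $b_t>0$. Let $x,u,y,z$ be the masses that the tilted law gives to "correct before $t$", "correct at $t$", "wrong by $t$" and "undecided". Their divergence is at most $I_t(\rho)$. Round them to the counts
$$n_x=\lfloor Nx\rfloor,\quad n_u=\max(\lceil Nu\rceil-1,0),\quad n_z=\lfloor Nz\rfloor,\quad n_y=N-n_x-n_u-n_z.$$
Then $n_x<q\le n_y$ and $n_x+n_u<n_y$. (For the last inequality, use $n_u<Nu$ if $u>0$, and $n_x<n_y$ if $u=0$.) These counts force a wrong decision, whether $\sigma<t$ or $\sigma=t$.

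Rounding changes $N$ times the entropy by $O(\log(N+1))$, with an absolute constant. Only the count $n_y$ is rounded up, by at most $3$, and its class has probability $B_t\ge\beta$. So $N$ times the divergence grows by at most $3\log(1/\beta)+O(\log(N+1))$. Taking the infimum over $t$ proves (1).

We turn to (2). If $\rho\le\frac12-\varepsilon$ and $\sigma>L$, at least $2\varepsilon N$ SDMs are undecided at time $L$. Hence $\mathbb P(\sigma>L)\le(2C_L^{2\varepsilon})^N$. Choose $L$ with $2C_L^{2\varepsilon}\le\beta/2$. Since $p_{\rm w}\ge\beta^N$, the event $\sigma>L$ causes a relative error of at most $2^{-N}$. If $\tau$ is bounded, choose instead $L$ with $C_L=0$, so that $\sigma\le L$ for every $\rho$. In both cases, summing Lemma A.1 of the Appendix over $t\le L$ gives (4) whenever $\rho$ is bounded away from zero.

It remains to treat small $\rho$ when $b=b_{\bar t}>0$. Write $C=C_{\bar t}$ and $\ell=\log(4/b)$. For $t>\bar t$, evaluate $M_t$ at the vector with entries $\ell$ in $K\cap\{1,2\}$ and $0$ elsewhere. This gives
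$$e^{-I_t(\rho)}\le e^{2\rho\ell}(C+b/4).$$
At $t=\bar t$, classes $0$ and $3$ give $e^{-I_{\bar t}(\rho)}\ge e^{-\rho\lambda_3}(C+b)$, and $\lambda_3$ is bounded by (3). So there is $\varepsilon_0>0$ such that, for $\rho\le\varepsilon_0$ and $t>\bar t$,
$$e^{-I_t(\rho)}\le C+b/2,\qquad e^{-I_{\bar t}(\rho)}\ge C+3b/4.$$

Chernoff's bound gives $\mathbb P(E_t)\le e^{-NI_t(\rho)}$. Also $\kappa_tQ_t\le1+\lambda_4\le1+\log(1/b_t)$. Thus, on both sides of (4), the times $\bar t<t\le L$ contribute $O((C+b/2)^N)$. Lemma A.1 applies at $\bar t$ for all $\rho$, and shows that this time contributes at least $cN^{-2}(C+3b/4)^N$. The later times are therefore negligible. ∎

**Corollary III.3 (Fastest rule and small thresholds).** Write $a=a_{\bar t}$ and $b=b_{\bar t}$. Suppose $a>b>0$ and $a+b<1$, and let $\gamma=1-(\sqrt a-\sqrt b)^2$. There is $\varepsilon_0>0$ such that, uniformly for $1\le q\le\varepsilon_0N$,
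$$p_{\rm w}(N,q)=\big(1+O(N^{-1/2})\big)\Big(\omega_{\bar t}+\frac{\sqrt b}{\sqrt a-\sqrt b}\Big)\frac{\gamma^{N+1/2}}{2(ab)^{1/4}\sqrt{\pi N}}.$$

*Proof.* By the last part of the previous proof, only $t=\bar t$ matters. Here $K=\{3,4\}$. Take $\varepsilon_0<\sqrt{ab}/\gamma$.

The point $\lambda_3=0$, $\lambda_4=\frac12\log(a/b)$ has $m_3=\sqrt{ab}/\gamma-\rho>0$ and $m_4=0$, so it is the minimizer. It gives $M_{\bar t}=\gamma$ and $\Sigma_{44}=2\sqrt{ab}/\gamma$. The event $G_3<0$ is exponentially unlikely, so
$$Q_{\bar t}=\frac{1+O(1/N)}{\lambda_4\sqrt{2\pi N\Sigma_{44}}}.$$
Substitute this in (4). ∎

**Remark III.4.** Theorem III.2 also determines the error of the fastest rule when $b_{\bar t}=0$. Let $t_0$ be the first time with $b_{t_0}>0$. Any earlier vote ends the procedure correctly. Hence $p_{\rm w}(N,1)$ is $(1-A_{t_0-1})^N$ times the error of the fastest rule for SDMs conditioned on $\tau\ge t_0$.

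### B. Expected decision time

Let $(\hat X_t,\hat Y_t)$ be the possibly degenerate Gaussian vector with the mean and covariance of $(X_t,Y_t)$.

**Theorem III.5 (Decision time at a general threshold).** Assume $\mathbb E\tau<\infty$ and $B_\infty\ne1/2$. Let $t^*$ be the first time with $\max(A_t,B_t)>1/2$. Then, uniformly in $q$,
$$\mathbb E T=\sum_{t=0}^{t^*-1}\mathbb P\big(\max(\hat X_t,\hat Y_t)<N\rho\big)+O(N^{-1/2}).\tag{5}$$

Suppose further that $q/N\to r$, where $r=0$ or $r$ differs from every $\max(A_t,B_t)$. Let $t_r=\min\{t:\max(A_t,B_t)>r\}$. Then $\mathbb ET\to t_r$. Moreover, $p_{\rm w}$ tends to $0$, $\frac12$ or $1$ according as $A_{t_r}$ is greater than, equal to or less than $B_{t_r}$.

*Proof.* We use $\mathbb ET=\sum_{t\ge0}\mathbb P(T>t)$. Let $t\ge t^*$. If $T>t$, then some SDM is undecided at time $t$, and neither count exceeds $(N-1)/2$ at time $t^*$. Take a union bound over the undecided SDM and apply Hoeffding's inequality to the others. This gives $\mathbb P(T>t)\le NC_te^{-c(N-1)}$. Since $\sum_{t\ge0}C_t=\mathbb E\tau$, these terms have an exponentially small sum.

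For each $t<t^*$,
$$0\le\mathbb P(T>t)-\mathbb P(\sigma>t)\le\mathbb P(X_t=Y_t\ge1)=O(N^{-1/2}).$$
The last probability is zero if $A_tB_t=0$. Otherwise it is controlled by the Berry–Esseen theorem.

Now $\{\sigma>t\}=\{\max(X_t,Y_t)<N\rho\}$. For sums of i.i.d. bounded vectors with nonsingular covariance, the Gaussian approximation has error $O(N^{-1/2})$ uniformly over convex sets [12]. Applying this in the affine span of $(X_t,Y_t)$ proves (5).

Under the further assumption, the terms of (5) tend to $1$ for $t<t_r$ and to $0$ otherwise. The law of large numbers gives $\mathbb P(\sigma=t_r)\to1$, and identifies the leader when $A_{t_r}\ne B_{t_r}$. When $A_{t_r}=B_{t_r}$, use symmetry and the bound on ties. ∎

**Remark III.6.** The case $r=0$ recovers [1, Prop. IV.1]. For the majority rule with $B_\infty<1/2$, each time with $A_t=1/2$ contributes $1/2$ to the limit of (5). This recovers case (A1) of [1, Prop. IV.4]. The assumption $\mathbb E\tau<\infty$ is needed when some $a_tb_t>0$, because $N-1$ votes may then tie and leave the decision to the last SDM.

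## IV. Comparing thresholds at a fixed group size

The conjecture of [1] states that $A_\infty>B_\infty$ implies
$$p_{\rm w}(N,1)\ge p_{\rm w}(N,2)\ge\dots\ge p_{\rm w}\big(N,\tfrac{N+1}2\big).\tag{6}$$

### A. Counterexamples

**Example IV.1 (Arbitrarily many reversals).** If $a_1=2/3$ and $b_2=1/3$, then $p_{\rm w}(3,1)=1/27$ and $p_{\rm w}(3,2)=7/27$. So (6) is false.

More generally, take $0=r_0<r_1<\dots<r_{2k}<1/2$. At odd times $t\le2k$, allow only correct votes, with $A_t=r_t$. At even times $t\le2k$, allow only wrong votes, with $B_t=r_t$. Let all remaining votes be correct and cast at time $2k+1$.

The individual error $r_{2k}$ can be arbitrarily small. Yet for $q/N\to r\in(r_{t-1},r_t)$, Theorem III.5 shows that the group error tends to $0$ for odd $t$ and to $1$ for even $t$.

**Example IV.2 (A symmetric sequential probability ratio test).** Let each observation reveal the hypothesis with probability $1/5$. Otherwise, let it be a bit that is correct with probability $\theta>1/2$. The test stops at a revealing observation or at a lead of two bits.

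The fastest rule errs only if no first observation is revealing, so $p_{\rm w}(N,1)\le(4/5)^N$. As $\theta\downarrow1/2$, the individual error $B_\infty$ tends to $4/17$, so $2\sqrt{A_\infty B_\infty}$ tends to $2\sqrt{52}/17>0.84$. The majority error is the binomial tail $(2\sqrt{A_\infty B_\infty})^{N+o(N)}$. For $\theta$ near $1/2$, the fastest rule is therefore exponentially more accurate than the majority rule.

### B. Monotonicity when accuracy improves with time

**Assumption (M).** We have $b_{\bar t}>0$, and for $t\ge\bar t$ the odds $R_t=A_t/B_t$ are nondecreasing and at least $1$.

The ratios $a_t/b_t$ need not be monotone under (M).

**Theorem IV.3 (Monotonicity in the threshold).** Under (M), the inequalities (6) hold for every odd $N$. They are all strict if $A_\infty>B_\infty$ and $\tau$ is not deterministic.

*Proof.* For $t>\bar t$, (M) gives
$$a_t=R_tB_t-R_{t-1}B_{t-1}\ge R_{t-1}b_t\ge b_t.\tag{7}$$
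Run the rules $q$ and $q+1$ on the same votes. Let $U$ be the event that the first is wrong and the second is correct. Let $V$ be its mirror image, obtained by reversing every vote. Then
$$p_{\rm w}(N,q)-p_{\rm w}(N,q+1)=\mathbb P(U)-\mathbb P(V).$$

Let $t$ and $t'$ be the values of $\sigma$ and $T$ for the rule $q+1$. Both counts are at most $q$ at time $t-1$. The two rules agree if both counts are then below $q$. They also agree if both counts reached $q$ at the same time. Hence, on $U$,
$$Y_{t-1}=q,\qquad X_{t-1}=q-k,\qquad 0\le k\le q,$$
and, if $k=0$, the count $Y$ reached $q$ strictly before $X$.

Partition $U$ according to $t$, $t'$, $k$ and the numbers $i_s,j_s$ of correct and wrong votes at each time $s\in[t,t']$. We may assume $t>\bar t$. The lead $X_s-Y_s$ is zero for $t\le s<t'$ and positive at $t'$. Therefore
$$i_t-j_t\ge k,\qquad i_s\ge j_s\quad(t<s\le t').$$

A piece of $U$ and its mirror image have probabilities
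$$\Gamma\,z\,A_{t-1}^{q-k}B_{t-1}^{q}\prod_{s=t}^{t'}a_s^{i_s}b_s^{j_s}\qquad\text{and}\qquad\Gamma\,z'\,B_{t-1}^{q-k}A_{t-1}^{q}\prod_{s=t}^{t'}b_s^{i_s}a_s^{j_s}.$$
The common factor $\Gamma$ is a multinomial coefficient times a power of $C_{t'}$. If $k>0$, then $z=z'=1$. If $k=0$, then $z=\mathbb P(\zeta_0<\zeta_1)$ and $z'=\mathbb P(\zeta_1<\zeta_0)$. Here $\zeta_0$ and $\zeta_1$ are independent, with distribution functions $(B_s/B_{t-1})^q$ and $(A_s/A_{t-1})^q$ for $s\le t-1$.

By (M), $A_s/A_{t-1}\le B_s/B_{t-1}$. So $\zeta_1$ is stochastically larger than $\zeta_0$, and $z\ge z'$. By (7),
$$\prod_s a_s^{i_s}b_s^{j_s}\ge R_{t-1}^{\,k}\prod_s b_s^{i_s}a_s^{j_s}.$$
Since $A_{t-1}^{q-k}B_{t-1}^qR_{t-1}^k=B_{t-1}^{q-k}A_{t-1}^q$, every piece is at least as likely as its mirror image. This proves (6).

Under the additional assumptions, some $t>\bar t$ has $a_t>b_t$. This follows from (7) if $R_{\bar t}>1$, and from $A_\infty>B_\infty$ if $R_{\bar t}=1$. Consider the piece with $q$ wrong votes before $t$ and $N-q$ correct votes at $t$. As $N-q>q$, it is strictly more likely than its mirror image. ∎

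Assumption (M) also makes the exponent explicit. Put
$$g_t=\sqrt{A_tB_t},\qquad \gamma_t=C_t+2g_t=1-(\sqrt{A_t}-\sqrt{B_t})^2.$$

**Proposition IV.4 (Closed form of the exponent).** Under (M), $I(\rho)=\inf_{t\ge\bar t}J_t(\rho)$, where
$$J_t(\rho)=\begin{cases}-\log\gamma_t,&\rho\le g_t/\gamma_t,\\[1mm] 2\rho\log\dfrac{\rho}{g_t}+(1-2\rho)\log\dfrac{1-2\rho}{C_t},&g_t/\gamma_t<\rho\le \dfrac{A_t}{2A_t+C_t},\\[3mm] \rho\log\dfrac{\rho}{B_t}+(1-\rho)\log\dfrac{1-\rho}{1-B_t},&\text{otherwise.}\end{cases}$$

*Proof.* Minimize $D(\nu\|p)$ subject only to $y_t\ge\rho$ and $y_t\ge x_t$. The minimizer is proportional to $p$ on each of the three classes "correct by $t$", "wrong by $t$" and "undecided".

In the three listed ranges, the optimality conditions of this convex problem hold at
$$(x_t,y_t)=\Big(\frac{g_t}{\gamma_t},\frac{g_t}{\gamma_t}\Big),\qquad(\rho,\rho),\qquad\Big(\frac{(1-\rho)A_t}{1-B_t},\rho\Big),$$
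respectively. The minimum is thus $J_t(\rho)$. We have dropped constraints from (2), so $J_t\le I_t$ whenever $b_t>0$.

Conversely, by (M) the minimizer satisfies
$$x_s=x_tA_s/A_t\le y_tB_s/B_t=y_s\qquad(s\le t).$$
It therefore belongs to $\mathcal P_s$ for the first $s$ with $y_s\ge\rho$. Hence $I\le J_t$. ∎

## V. Groups of Gaussian sequential probability ratio tests

After an affine change of variable, Gaussian observations have variance $1$ and mean $\pm\mu$ under the two hypotheses. Let $Z_t$ be their partial sum. The symmetric sequential probability ratio test (SPRT) stops when $|Z_t|\ge h$ and votes according to the sign of $Z_t$.

**Corollary V.1 (The conjecture for Gaussian tests).** For all $\mu,h>0$ and all odd $N$, the inequalities (6) hold strictly. The error exponent is given by Proposition IV.4.

*Proof.* By Lemma B.1, the ratios $a_t/b_t$ exceed $1$ and are nondecreasing. This implies (M). ∎

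The fastest and majority rules are compared numerically in [1, Example V.3], with $h$ tuned separately for each. We now include the intermediate thresholds. The *exponent* of a rule is $\liminf_{N\to\infty}-N^{-1}\log p_{\rm w}$, with $h$ held fixed.

**Proposition V.2 (An intermediate threshold beats both extremes).** Fix an integer $t\ge1$. For all sufficiently small $\mu$:

1. for some $h$ and some $r\in(0,1/2)$, the rules with $q/N\to r$ have $\mathbb ET\to t$ and exponent at least $0.15\,t\mu^2$;
2. for every $h$, the fastest rule has exponent at most $0.5\,\mu^2$;
3. for every $h$ such that the majority rule has $\limsup\mathbb ET\le t$, its exponent is at most $0.6\,\mu^2$.

The intermediate threshold thus gains a factor of at least $t/4$.

*Proof.* Let $\mathbb P_0$ and $\mathbb E_0$ refer to observations of mean zero.

(1) Take $h=\sqrt t$. The numbers $u_s=\mathbb P_0(\tau\le s)$ increase strictly, and $u_t\ge\mathbb P_0(|Z_t|\ge\sqrt t)>0.31$. Put $r=(u_{t-1}+u_t)/4$. As $\mu\to0$, both $A_s$ and $B_s$ tend to $u_s/2$. So $t_r=t$ for small $\mu$, and Theorem III.5 gives $\mathbb ET\to t$.

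Let $\rho$ be near $r$. For $s<t$, the constraint $y_s\ge\rho$ keeps $J_s(\rho)$ bounded away from zero as $\mu\to0$. For $s\ge t$, Lemma B.1 gives $R_s\ge e^{2\mu h}$, so
$$J_s(\rho)\ge-\log\gamma_s\ge B_s(\sqrt{R_s}-1)^2\ge B_t\,t\mu^2.$$
Since $B_t>0.15$ for small $\mu$, Theorem III.2 and Proposition IV.4 give the claim.

(2) By Corollary III.3, the exponent is $-\log(2\sqrt{a_1b_1}+C_1)$. Let $f_\pm$ be the two observation densities. Apply Cauchy–Schwarz on the three regions cut out by $\pm h$. This gives
$$2\sqrt{a_1b_1}+C_1\ge\int\sqrt{f_+f_-}=e^{-\mu^2/2}.$$

(3) The time constraint forces $A_t\ge1/2$, since otherwise $\mathbb P(T>t)\to1$. Hence $C_t\le A_t-B_t\le\mu\sqrt t$. The last step bounds $A_t-B_t$ by the total variation distance between the laws of $t$ observations under the two hypotheses.

On the other hand, $C_t\ge\mathbb P(|Z_1|<h/t)^t$. So all admissible $h$ are at most $1/6$ once $\mu$ is small. Each step of the walk then stays in $(-h,h)$ with probability at most $h$, which gives $\mathbb E_0\tau\le1/(1-h)\le1.2$.

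By (9) in Appendix B, Cauchy–Schwarz and Jensen's inequality,
$$2\sqrt{A_\infty B_\infty}\ge\mathbb E_0e^{-\mu^2\tau/2}\ge e^{-0.6\mu^2}.$$
The majority exponent is $-\log(2\sqrt{A_\infty B_\infty})$, and the claim follows. ∎

## VI. Conclusion

We have determined the error exponent and the expected decision time of the $q$ out of $N$ rule across the range of thresholds. Raising the threshold can harm accuracy, but it cannot do so under Assumption (M).

Two regimes of intermediate thresholds remain in which we know the error only up to a polynomial factor. One is $q/N\to1/2$ with unbounded decision times. The other is $1<q=o(N)$ when the earliest possible votes are never wrong.

## Appendix

### A. A uniform estimate for multinomial sums over an orthant

**Lemma A.1.** Fix $t$ with $b_t>0$, and fix $\varepsilon>0$. Uniformly for $\varepsilon\le\rho\le1/2$,
$$\mathbb P(\sigma=t,\ \text{wrong decision})=\big(1+O(N^{-1/2})\big)\kappa_tQ_te^{-NI_t(\rho)},\qquad \kappa_tQ_t\ge cN^{-2}.$$
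If $t=\bar t$, both statements hold uniformly for $0<\rho\le1/2$.

*Proof.* By (3), $\lambda$ is bounded in the stated ranges. (For $t=\bar t$, note that $K\subseteq\{3,4\}$.) So the tilted probabilities of the nonempty classes are bounded away from zero. It follows that $\kappa_t$ and the eigenvalues of $\Sigma$ are bounded away from zero and infinity.

Write $\tilde{\mathbb P}$ for the tilted measure and $d=|K|$. Let $W$ be the original conditional probability of error given the class counts. Then
$$\mathbb P(\sigma=t,\ \text{wrong decision})=e^{-NI_t(\rho)}\,\tilde{\mathbb E}\big[We^{-\lambda\cdot S}\mathbf 1\{S\ge0\}\big].$$
Define $w(s)=\omega_t$ if $4\in K$ and $s_4=0$, and $w(s)=1$ otherwise. We first evaluate the expectation with $w(S)$ in place of $W$.

*Step 1: a local estimate.* By Lemma III.1(2), $S$ is an injective affine image of the multinomial class counts. It lies in a product lattice of covolume $v\in\{1,2\}$. The coordinates $j\le3$ are half-integers. The fourth is an integer, and it is odd when $C_t=0$.

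Let $\varphi$ be the density of $G$, and put $\psi(x)=N^{-d/2}e^{-c|x-Nm|^2/N}$ with $c$ small. For every lattice point $s$ and every $x$ with $|x-s|_\infty\le1$,
$$v^{-1}\tilde{\mathbb P}(S=s)=\varphi(x)+O\big(N^{-1/2}\psi(x)\big).\tag{8}$$
To see this, let $z=|s-Nm|/\sqrt N$. If $z\le N^{1/6}$, Stirling's formula shows that the left side is $\varphi(x)\big(1+O((1+z^3)N^{-1/2})\big)$. If $z>N^{1/6}$, Hoeffding's inequality bounds it by $O(e^{-c'z^2})$, and $\varphi(x)$ obeys the same bound. Taking $c$ small absorbs the powers of $z$ and $N$.

*Step 2: converting the sum into an integral.* To each nonnegative lattice coordinate assign an interval, as follows.

- For $j\le3$, use $[s_j-\frac12,s_j+\frac12)$.
- For $j=4$ and $C_t=0$, use $[s_4-1,s_4+1)$.
- For $j=4$ and $C_t>0$, use $[s_4-1+\delta,\,s_4+\delta)\cap[0,\infty)$.

In the last case, $\delta\in[0,1]$ is defined by $e^{\lambda_4\delta}=1+\omega_t(e^{\lambda_4}-1)$, with $\delta=\omega_t$ if $\lambda_4=0$.

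The product cells $\Delta_s$ partition $[0,\infty)^K$. Integrating one coordinate at a time gives the exact identity
$$\kappa_t\int_{\Delta_s}e^{-\lambda\cdot x}\,dx=v\,w(s)\,e^{-\lambda\cdot s}.$$
Together with (8), this yields
$$\sum_{s\ge0}w(s)e^{-\lambda\cdot s}\tilde{\mathbb P}(S=s)=\kappa_t\big(Q_t+O(N^{-1/2}\Psi)\big),\qquad \Psi=\int_{x\ge0}e^{-\lambda\cdot x}\psi(x)\,dx.$$

*Step 3: the error is relative.* Put $\ell_j=\min(\sqrt N,1/\lambda_j)$. The integral $\Psi$ factorizes, so $\Psi=O\big(\prod_j\ell_j/\sqrt N\big)$.

By (3), the box $\prod_j[Nm_j,Nm_j+\ell_j]$ lies in the orthant, and $\lambda\cdot x\le d$ on it. Also $\varphi\ge cN^{-d/2}$ on this box. Hence
$$Q_t\ge c\prod_j\frac{\ell_j}{\sqrt N}.$$
This gives $\Psi=O(Q_t)$ and $\kappa_tQ_t\ge cN^{-2}$.

*Step 4: ties.* On $\{S\ge0\}$, we have $W=w(S)=1$ unless $X_t=Y_t$. A tie can occur only if $3,4\in K$. In that case, class $3$ has at least $cN$ members, except on an event of exponentially small tilted probability. By (1), $W=w(S)+O(N^{-1/2})$ off this event.

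Steps 2 and 3, with $\omega_t$ replaced by $1$, give $\tilde{\mathbb E}[e^{-\lambda\cdot S}\mathbf 1\{S\ge0\}]=O(Q_t)$. So replacing $W$ by $w(S)$ costs $O(N^{-1/2}Q_t)$. ∎

### B. Decision odds of the symmetric Gaussian SPRT

**Lemma B.1.** For the symmetric Gaussian SPRT, $a_t/b_t$ is nondecreasing in $t$ and is at least $e^{2\mu h}$.

*Proof.* A change of measure and symmetry give
$$a_t=\tfrac12e^{-t\mu^2/2}\,\mathbb E_0\big[e^{\mu|Z_t|};\,\tau=t\big],\qquad b_t=\tfrac12e^{-t\mu^2/2}\,\mathbb E_0\big[e^{-\mu|Z_t|};\,\tau=t\big].\tag{9}$$
The lower bound follows because $|Z_\tau|\ge h$. For monotonicity, it suffices to show that the law of $|Z_t|$ given $\tau=t$ increases stochastically in $t$ under $\mathbb P_0$.

Let $f_t$ be the density of $|Z_t|$ on the event $\{\tau\ge t\}$ under $\mathbb P_0$. Then $f_1=k(0,\cdot)$ and
$$f_{t+1}(y)=\int_0^hf_t(x)k(x,y)\,dx,\qquad k(x,y)=\sqrt{2/\pi}\;e^{-(x^2+y^2)/2}\cosh(xy).$$
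The function $x\tanh(xy)$ increases in $x\ge0$. Hence $k(x',y)/k(x,y)$ is nondecreasing in $y$ whenever $x'>x\ge0$. In particular, $f_2/f_1$ is nondecreasing.

For $y<y'$, we have
$$\begin{aligned}&f_{t+2}(y')f_{t+1}(y)-f_{t+2}(y)f_{t+1}(y')\\&\quad=\iint_{0<x<x'<h}\big[f_{t+1}(x')f_t(x)-f_{t+1}(x)f_t(x')\big]\big[k(x',y')k(x,y)-k(x',y)k(x,y')\big]\,dx\,dx'.\end{aligned}$$
By induction both brackets are nonnegative, so $f_{t+1}/f_t$ is nondecreasing for every $t$. The conditional density of $|Z_t|$ given $\tau=t$ is proportional to $f_t$ on $[h,\infty)$. These laws therefore increase in the likelihood ratio order, and hence stochastically. ∎
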